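\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\newcommand\CC{\mathcal{C}}
\newcommand\MM{\mathcal{M}}
\newcommand\NP{\mathrm{NP}}
\newcommand\coNP{\mathrm{coNP}}
\newcommand\BH{\mathrm{BH}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ind}{ind}

\title{Alternation of minimality in polyhedral convex\\ set optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A minimizer of a set optimization problem can lose its minimality both when the ordering cone grows and when it shrinks. We ask how often this can happen in a polyhedral convex problem with $n$ variables. We show that minimality is the parity of an integer between $0$ and $2n$ which depends monotonically on the cone. Along a chain of cones, minimality therefore changes at most $2n$ times, and this bound is sharp. We also determine all patterns of minimality on finite families of cones and the sharp bound for the existence of solutions. The same integer gives the exact complexity of recognizing a minimizer when the graph of the objective mapping is given as a projection. This problem is complete for parallel access to NP. For fixed $n$ its complement is complete for level $2n$ of the Boolean hierarchy. Both statements hold already for bounded problems with values in the plane.
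\end{abstract}

\section{Introduction}

Let $F:\R^n\rightrightarrows\R^q$ be \emph{polyhedral convex}, that is, let $\gr F=\{(x,y)\mid y\in F(x)\}$ be a convex polyhedron, and assume that $\dom F=\{x\mid F(x)\neq\emptyset\}$ is nonempty. By an \emph{ordering cone} we mean any nonempty polyhedral convex cone $C\subseteq\R^q$. With $F_C(x):=F(x)+C$, the associated set optimization problem is
\begin{equation}\label{eq:p}\tag{P}
 \min F_C(x)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
where larger sets are better. A point $\bar x\in\dom F$ is a \emph{$C$-minimizer} of $F$ if there is no $x\in\R^n$ with $F_C(x)\supsetneq F_C(\bar x)$.

Let $G$ be the mapping whose graph is the recession cone $0^+\gr F$. Following L\"ohne \cite{Loe}, a \emph{solution} to \eqref{eq:p} is a pair $(\bar S,\hat S)$, consisting of a finite nonempty set of $C$-minimizers of $F$ and a finite set of nonzero $C$-minimizers of $G$, such that
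$$ \PP:=\bigcup_{x\in\R^n}F_C(x)=C+\conv\bigcup_{x\in\bar S}F(x)+\cone\bigcup_{x\in\hat S}G(x),$$
where $\cone\emptyset=\{0\}$. By \cite[Theorem 3.3]{Loe},
\begin{equation}\label{eq:exist}
 \text{\eqref{eq:p} has a solution}\iff 0\text{ is a $C$-minimizer of }G.
\end{equation}

In vector optimization with pointed cones, minimality survives when the cone shrinks. So it changes at most once along a chain of such cones. For sets this fails: \cite[Example 3.1]{Loe} gives three sets and three nested cones for which minimality is lost in both directions. The example serves there to distinguish the above solution concept from the one in \cite{HeyLoe}. It also raises the question studied in this article: \emph{how far from monotone in $C$ can minimality be if $F$ is polyhedral convex?}

In Section \ref{sec:index} we show that minimality is the parity of a monotone index with values in $\{0,\dots,2n\}$. In Section \ref{sec:cones} we deduce that, along a chain of cones, minimality changes at most $2n$ times and solvability at most $2\min\{n,q\}$ times. Both bounds are attained. We also characterize the patterns that occur on arbitrary finite families of cones.

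The index answers a second question, which concerns a single cone. The proofs in \cite{Loe} rest on a linear program with one block of variables for each inequality describing $\gr F_C$. As remarked there, such inequalities are rarely available, because $\gr F_C$ usually comes as a projection. In Section \ref{sec:rec} we determine the cost of this difference. Given inequalities, minimizers can be recognized in polynomial time. Given a projection, the recognition problem is $\Theta_2^p$-complete, and for fixed $n$ its complement is complete for level $2n$ of the Boolean hierarchy. Thus the level equals the maximal number of changes along a chain. In particular, unless $\NP=\coNP$, neither minimality nor its failure has short certificates, even for $n=1$ and $q=2$.

The closest earlier work is the following. The influence of $C$ on solvability is studied in \cite{LoeCone}, where the cones admitting a solution are characterized by means of the \emph{natural ordering cone}. Finite methods for computing minimizers are given in \cite{LoeSch,LoeMethod}. In \cite{LoeDecision} minimal values are obtained by prescribing finitely many of their points. We show that $2n$ suitably chosen points always suffice. Containment of projected polytopes is known to be $\coNP$-complete if the dimension is part of the input \cite[Theorem 2.4]{Kellner}. We know of no earlier bound on the number of changes and of no earlier classification of the recognition problem. The sources of the techniques we use are named where they occur.

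\section{The index}\label{sec:index}

This section contains the convexity argument on which our upper bounds are based. We fix $\bar x\in\dom F$ and write $[m]:=\{1,\dots,m\}$. For $Y\subseteq\R^q$ let
$$ X_C(Y):=\{x\in\R^n\mid Y\subseteq F_C(x)\},\qquad D_C:=X_C(F(\bar x))=X_C(F_C(\bar x)).$$
The set $D_C$ consists of the points that are at least as good as $\bar x$. So $\bar x$ is a $C$-minimizer if and only if $F_C$ is constant on $D_C$.

Choose an H-representation $\gr F_C=\{(x,y)\mid Ax+By\geq b\}$ with rows $A_i,B_i$, $i\in[m]$, and set
$$\beta_i:=\min\{B_iy\mid y\in F_C(\bar x)\}.$$
These minima exist and satisfy $\beta\geq b-A\bar x$. Consequently,
\begin{equation}\label{eq:beta}
 F_C(\bar x)=\{y\mid By\geq\beta\},\qquad D_C=\{x\mid Ax\geq b-\beta\}.
\end{equation}

\begin{prop}\label{prop:aff}
The point $\bar x$ is a $C$-minimizer if and only if $F_C(x)\subseteq F_C(\bar x)$ for all $x$ in the affine hull $\aff D_C$.
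\end{prop}
\begin{proof}
The condition is sufficient since $D_C\subseteq\aff D_C$. Conversely, let $\bar x$ be a $C$-minimizer, $x\in\aff D_C$ and $y\in F_C(x)$. Take $x^0$ in the relative interior of $D_C$ and $\lambda\in(0,1)$ such that $x^\lambda:=(1-\lambda)x^0+\lambda x\in D_C$. Then $F_C(x^0)=F_C(x^\lambda)=F_C(\bar x)$, and convexity of the graph yields
$$(1-\lambda)F_C(\bar x)+\{\lambda y\}\subseteq F_C(\bar x).$$
Minimizing $B_i$ over both sides, we get $(1-\lambda)\beta_i+\lambda B_iy\geq\beta_i$ for all $i\in[m]$. Hence $By\geq\beta$, which means $y\in F_C(\bar x)$.
\end{proof}

For a nonempty convex set $X\subseteq\R^n$ we define
$$\rho_C(X):=\begin{cases}2\dim X&\text{if }F_C(x)\subseteq F_C(\bar x)\text{ for all }x\in X,\\ 2\dim X-1&\text{otherwise.}\end{cases}$$
The \emph{index} of $\bar x$ with respect to $C$ is
$$\ind_C(\bar x):=\rho_C(D_C).$$
It is even if and only if $\bar x$ is a $C$-minimizer. It belongs to $\{0,\dots,2n\}$, because $\dim D_C=0$ implies $D_C=\{\bar x\}$. The index is useful because every convex superset of $D_C$ gives an upper bound for it.

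\begin{prop}\label{prop:upper}
If $X\supseteq D_C$ is convex then $\ind_C(\bar x)\leq\rho_C(X)$. Equality holds if $X\subseteq\aff D_C$.
\end{prop}
\begin{proof}
If $X\not\subseteq\aff D_C$ then $\dim X>\dim D_C$, and so $\rho_C(X)\geq2\dim D_C+1>\ind_C(\bar x)$. Otherwise the two dimensions agree. By Proposition \ref{prop:aff}, the inclusion $F_C(x)\subseteq F_C(\bar x)$ then holds on $X$ if and only if it holds on $D_C$.
\end{proof}

\begin{thm}\label{thm:mono}
If $C\subseteq C'$ are ordering cones then $\ind_C(\bar x)\leq\ind_{C'}(\bar x)$.
\end{thm}
\begin{proof}
Adding $C'$ to an inclusion between two values of $F_C$ gives the same inclusion for $F_{C'}$. Therefore $D_C\subseteq D_{C'}$ and $\rho_C\leq\rho_{C'}$. By Proposition \ref{prop:upper},
$$\ind_C(\bar x)\leq\rho_C(D_{C'})\leq\rho_{C'}(D_{C'})=\ind_{C'}(\bar x),$$
as claimed.
\end{proof}

Next we show that few points of $F_C(\bar x)$ determine the index. The argument is of Helly type, compare \cite{Katchalski}. It uses Steinitz's theorem in the following form, see e.g.\ \cite{Davis}: if the conic hull of a finite set is a linear space of dimension $r$, then a subset with at most $2r$ elements has the same conic hull.

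\begin{prop}\label{prop:helly}
Let $V$ be a finite set with $F_C(\bar x)=\conv V+0^+F_C(\bar x)$. Then some $Y\subseteq V$ with $|Y|\leq2(n-\dim D_C)$ satisfies $\rho_C(X_C(Y))=\ind_C(\bar x)$.
\end{prop}
\begin{proof}
Let $x^0$ be a relative interior point of $D_C$, let $L:=\aff D_C-\{x^0\}$ and let $J:=\{i\in[m]\mid A_ix^0=b_i-\beta_i\}$. The cone of feasible directions of $D_C$ at $x^0$ is $L$. So \eqref{eq:beta} gives $L=\{u\mid A_iu\geq0,\ i\in J\}$, and by Farkas' lemma the vectors $A_i^T$, $i\in J$, have the conic hull $L^\perp$. By Steinitz's theorem the same is true for a subset $I\subseteq J$ with $|I|\leq2(n-\dim D_C)$.

For each $i\in I$ there is $y^i\in V$ with $B_iy^i=\beta_i$. Let $Y:=\{y^i\mid i\in I\}$. Every $x\in X_C(Y)$ satisfies $A_ix\geq b_i-\beta_i=A_ix^0$ for $i\in I$, whence $x-x^0\in L$. Thus $D_C\subseteq X_C(Y)\subseteq\aff D_C$, and Proposition \ref{prop:upper} applies.
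\end{proof}

The value function of \cite{LoeDecision} is $v_C(Y):=\bigcup_{x\in X_C(Y)}F_C(x)$. The decision-making method proposed there adds points to $Y$ until $v_C(Y)$ is the value of a minimizer. We obtain a bound on the number of points needed which involves neither $q$ nor $m$.

\begin{cor}\label{cor:points}
The point $\bar x$ is a $C$-minimizer if and only if $F_C(\bar x)=v_C(Y)$ for some $Y\subseteq F_C(\bar x)$ with $|Y|\leq2n$.
\end{cor}
\begin{proof}
For $Y\subseteq F_C(\bar x)$ we have $\bar x\in D_C\subseteq X_C(Y)$. Hence $F_C(\bar x)=v_C(Y)$ holds if and only if $\rho_C(X_C(Y))$ is even, and in this case $\bar x$ is a $C$-minimizer. The converse follows from Proposition \ref{prop:helly}.
\end{proof}

\section{The dependence on the ordering cone}\label{sec:cones}

We now show that the restrictions imposed by Theorem \ref{thm:mono} are sharp. Our examples are obtained by cutting off vertices of a polytope. Let $C^*:=\{w\mid w^Tc\geq0\text{ for all }c\in C\}$ be the dual cone of $C$. A cut with normal $w$ will matter for $C$ exactly if $w\in C^*$.

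\begin{prop}\label{prop:caps}
Let $\CC$ be a finite family of ordering cones in $\R^q$ and let $W\subseteq\R^q$ be a finite set of Euclidean unit vectors. There is a polyhedral convex mapping $\Phi:\R^W\rightrightarrows\R^q$ with bounded graph and domain $[-1,1]^W$ such that, for all $C\in\CC$ and $f,g\in[-1,1]^W$,
\begin{equation}\label{eq:caps}
 \Phi(f)+C\supseteq\Phi(g)+C\iff f_w\geq g_w\text{ for all }w\in W\cap C^*.
\end{equation}
\end{prop}
\begin{proof}
For $C\in\CC$ and $w\in W\setminus C^*$ choose $c_{w,C}\in C$ with $w^Tc_{w,C}<0$, scaled such that $\|w+c_{w,C}\|<1$. Let $T$ be a polytope in the unit ball which contains $-W$ and has $0$ and all points $-w-c_{w,C}$ in its interior. For $\varepsilon\in(0,\frac12)$ and $w\in W$ consider the cap
$$T_w:=\{y\in T\mid w^Ty\leq-1+2\varepsilon\}.$$
Its points satisfy $\|y+w\|^2\leq4\varepsilon$. Thus we can choose $\varepsilon$ so small that the caps are pairwise disjoint and all sets $T_w-\{c_{w,C}\}$ are contained in $T':=T\setminus\bigcup_{w\in W}T_w$. For $f\in[-1,1]^W$ define
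$$\Phi(f):=\{y\in T\mid w^Ty\geq-1+\varepsilon(1-f_w)\text{ for all }w\in W\}.$$
The inequality belonging to $w$ removes only points of $T_w$. In particular, $T'\subseteq\Phi(f)$.

For $w\in W\cap C^*$ the minimum of $w^Ty$ over $\Phi(f)+C$ is $\mu:=-1+\varepsilon(1-f_w)$, attained at $\mu w\in T_w$. This proves ``$\Rightarrow$''. For ``$\Leftarrow$'' let $y\in\Phi(g)$. If $y\in T'$, or if $y\in T_w$ with $w\in C^*$, then $y\in\Phi(f)$. If $y\in T_w$ with $w\notin C^*$ then $y-c_{w,C}\in T'$, and hence $y\in\Phi(f)+C$.
\end{proof}

Given a chain $C_0\subseteq\dots\subseteq C_k$ of ordering cones, we say that a property \emph{changes} at $j\in[k]$ if it holds for exactly one of $C_{j-1}$ and $C_j$. The unit coordinate vectors are denoted by $e^i$.

\begin{thm}\label{thm:chain}
Along any chain of ordering cones, the property that $\bar x$ is a minimizer changes at most $2n$ times. Conversely, for every chain $C_0\subsetneq\dots\subsetneq C_{2n}$ in $\R^q$ there is a polyhedral convex $F:\R^n\rightrightarrows\R^q$ with bounded graph such that $0$ is a $C_j$-minimizer if and only if $j$ is even.
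\end{thm}
\begin{proof}
By Theorem \ref{thm:mono} the index never decreases along the chain, and it increases at every change. This gives the bound.

For the converse, choose unit vectors $w^l\in C_l^*\setminus C_{l+1}^*$ for $l=0,\dots,2n-1$. Then $w^l\in C_j^*$ if and only if $l\geq j$. Take $\Phi$ from Proposition \ref{prop:caps} for these cones and vectors, with the coordinates ordered by $l$, and set
\begin{equation}\label{eq:alt}
 F(x):=\Phi(-x_1,x_1,-x_2,x_2,\dots,-x_n,x_n).
\end{equation}
If $j$ is even, the coordinates with $l\geq j$ come in pairs $-x_i,x_i$. If they are all nonnegative, they vanish. By \eqref{eq:caps}, $0$ is a $C_j$-minimizer. If $j=2i-1$, then \eqref{eq:caps} gives $F_{C_j}(e^i)\supsetneq F_{C_j}(0)$.
\end{proof}

In particular, $2n$ changes occur for pointed cones with nonempty interior in $\R^2$. The bound depends on the convexity of the graph. The nonconvex mapping of one variable that sends $0,1,\dots,n$ to $F(0),F(e^1),\dots,F(e^n)$ has $2n$ changes as well.

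\begin{ex}
The number $2n$ in Corollary \ref{cor:points} cannot be reduced. Let $C=\{0\}$, let $W$ consist of $2n$ unit vectors in $\R^2$ and define $F$ by \eqref{eq:alt}. Then $0$ is a $C$-minimizer. A set $Y\subseteq F(0)$ with $|Y|<2n$ misses some cap $T_w$. Choose $x=\pm e^i$ such that the coordinate belonging to $w$ in \eqref{eq:alt} equals $-1$. One other coordinate equals $1$ and the rest vanish. Hence $Y\subseteq F(x)\not\subseteq F(0)$, and so $v_C(Y)\neq F(0)$.
\end{ex}

If the number of variables is not restricted, only one relation between different cones remains. Minimality passes from a family of cones to $C$ whenever $C^*$ is the union of their duals.

\begin{thm}\label{thm:pattern}
Let $\CC$ be a finite family of ordering cones in $\R^q$ and let $\MM\subseteq\CC$. The following statements are equivalent:
\begin{enumerate}[(i)]
\item There are $n$, a polyhedral convex $F:\R^n\rightrightarrows\R^q$ and $\bar x\in\dom F$ such that $\MM=\{C\in\CC\mid\bar x\text{ is a $C$-minimizer of }F\}$.
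\item For every $C\in\CC\setminus\MM$ there is a nonzero $w\in C^*$ such that $w\notin M^*$ for all $M\in\MM$ with $M\supseteq C$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) $\Rightarrow$ (ii): Let $C\in\CC\setminus\MM$ and $F_C(x)\supsetneq F_C(\bar x)$. Separation yields $w\neq0$ such that the infimum of $w^Ty$ over $F_C(\bar x)$ is finite and larger than the infimum over $F_C(x)$. In particular, $w\in C^*$. Suppose that $M\supseteq C$ and $w\in M^*$. Adding $M$ preserves the inclusion and both infima. Thus $F_M(x)\supsetneq F_M(\bar x)$, and $M\notin\MM$.

(ii) $\Rightarrow$ (i): If $\MM=\CC$, take a constant mapping. Otherwise let $\CC\setminus\MM=\{C_1,\dots,C_n\}$ and let $w^i$ be a unit vector as in (ii) for $C_i$. Let $W$ consist of $w^1,\dots,w^n$ and, for every $i\in[n]$ and $M\in\MM$ with $M\not\supseteq C_i$, a unit vector in $M^*\setminus C_i^*$. Define $a^i\in\R^W$ by
$$a^i_w:=\begin{cases}1/2&\text{if }w=w^i,\\-1&\text{if }w\notin C_i^*,\\0&\text{otherwise.}\end{cases}$$
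With $\Phi$ from Proposition \ref{prop:caps}, let $F(x):=\Phi(\sum_ix_ia^i)$ if $x\geq0$ and $\sum_ix_i\leq1$, and $F(x):=\emptyset$ otherwise. Let $\bar x:=0$. By \eqref{eq:caps} we have $F_{C_i}(e^i)\supsetneq F_{C_i}(0)$, so $0$ is not a $C_i$-minimizer.

Now let $M\in\MM$ and $x\in D_M$. Then $f:=\sum_ix_ia^i$ is nonnegative on $W\cap M^*$. If $M\supseteq C_i$ then $a^i$ vanishes on $W\cap M^*$. If $M\not\supseteq C_i$ then the sum of its entries over $W\cap M^*$ is at most $-1/2$. Summing $f_w$ over $W\cap M^*$, we see that $x_i=0$ for all $i$ of the second kind. Hence $f$ vanishes on $W\cap M^*$, and $F_M(x)=F_M(0)$.
\end{proof}

By \eqref{eq:exist}, solvability is a special case of minimality. In contrast to Theorem \ref{thm:chain}, its alternation is also limited by the dimension of the image space.

\begin{thm}\label{thm:solv}
Along any chain of ordering cones, the property that \eqref{eq:p} has a solution changes at most $2\min\{n,q\}$ times. This bound is attained for all $n,q\geq1$.
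\end{thm}
\begin{proof}
Call $C$ \emph{good} if $0$ is a $C$-minimizer of $G$. The bound $2n$ follows from \eqref{eq:exist} and Theorem \ref{thm:chain}.

For the bound $2q$ we apply Section \ref{sec:index} to $G$ and $\bar x=0$. Since $G(x)+G(0)=G(x)$, we may add $G(0)$ to each cone $C$ of the chain. Then $G_C(0)=C$ and $D_C=\{x\mid G(x)\cap(-C)\neq\emptyset\}$. If $C$ is good then $G(x)\subseteq C$ for $x\in D_C$. With the lineality space $L(C):=C\cap(-C)$ we obtain
$$D_C=\{x\mid G(x)\cap L(C)\neq\emptyset\}.$$
So two good cones with the same lineality space give the same index. By Theorem \ref{thm:mono} all cones between them are good. (For the regular cones of \cite{LoeCone}, this last fact also follows from Theorem 3.4 of that article.)

Split the good members of the chain into maximal blocks of consecutive cones. We have shown that $\dim L(C)$ increases strictly from each block to the next. So there are at most $q+1$ blocks. If there are at most $q$, then there are at most $2q$ changes.

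Assume that there are $q+1$ blocks, numbered $0,\dots,q$. Then $\dim L(C)=r$ in block $r$. We claim that all good cones are linear spaces. This is clear in block $q$. Let $C$ be in block $r$ and let a member $U$ of block $r+1$ be a linear space. As $\dim U=r+1$, the cone $C$ is a hyperplane or a halfspace of $U$. The second case is impossible, because a cone which is not good lies strictly between $C$ and $U$. This proves the claim by downward induction. Hence block $0$ consists of $\{0\}$ and block $q$ of $\R^q$. The chain begins and ends with good cones, and there are $2q$ changes.

For sharpness let $r:=\min\{n,q\}$ and $F(x):=\{\sum_{i=1}^rx_ie^i\}$, so that $G=F$. Let $C_0:=\{0\}$, $C_{2i-1}:=C_{2i-2}+\R_+e^i$ and $C_{2i}:=C_{2i-2}+\R e^i$ for $i\in[r]$. The cones with even subscript are linear spaces and hence good. The cone $C_{2i-1}$ is not good, since it is a proper subset of $F(-e^i)+C_{2i-1}$.
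\end{proof}

\section{The recognition problem}\label{sec:rec}

In this section the cone is fixed, and we ask whether a given point $\bar x\in\dom F$ is a minimizer. With an H-representation at hand, a variant of the linear program in \cite[Section 2]{Loe} decides this in polynomial time. Indeed, by \eqref{eq:beta}, $\bar x$ is a $C$-minimizer if and only if
$$\min\sum_{i=1}^mB_iy^i\quad\text{s.t.}\quad Ax\geq b-\beta,\quad y^i\in F_C(x),\ i\in[m]$$
has the optimal value $\sum_i\beta_i$. From now on the input consists of a rational point $\bar x\in\dom F$ and a rational \emph{P-representation}
$$y\in F_C(x)\iff\exists z:\ M_xx+M_yy+M_zz\geq c.$$
The condition $\bar x\in\dom F$ can be checked by linear programming. We denote the decision problem by \textsc{Min} and its restriction to a fixed dimension $n$ by $\textsc{Min}_n$. The dimension of $z$ is not restricted.

We recall the relevant complexity classes. Completeness always refers to polynomial-time many-one reductions. Level $2n$ of the \emph{Boolean hierarchy} \cite{Cai} is the class $\BH_{2n}$ of all languages $\bigcup_{i=1}^n(L_i\setminus L_i')$ with $L_i,L_i'\in\NP$. These levels are distinct unless the polynomial hierarchy collapses \cite{Kadin}. The class $\Theta_2^p$ consists of the languages decidable in polynomial time with one round of parallel queries to an $\NP$ oracle. It is closed under complements. We use the following problem on formulas in conjunctive normal form (CNF):
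\begin{equation}\label{eq:sat}
 \begin{array}{l}\text{Given CNF formulas }\varphi_1,\psi_1,\dots,\varphi_n,\psi_n,\text{ is there an }i\in[n]\\ \text{such that $\varphi_i$ is satisfiable and $\psi_i$ is not?}\end{array}
\end{equation}
For fixed $n$ it is $\BH_{2n}$-hard, by Cook's theorem. If $n$ is part of the input it is $\Theta_2^p$-hard. Indeed, by \cite[Theorem 5.2]{Wagner} together with \cite{BussHay}, it is $\Theta_2^p$-hard to decide whether an odd number of $2n$ given formulas is satisfiable, even if the satisfiable ones come first. For such lists, this is question \eqref{eq:sat}.

We also need three standard facts about nonempty polyhedra $Z,Z'$ given by rational P-representations. Sizes are measured against these representations.
\begin{enumerate}[(a)]
\item Membership in $Z$ can be tested and $\dim Z$ can be computed in polynomial time.
\item We have $Z=\conv V+0^+Z$ for a finite set $V$ of points, each of polynomial size.
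\item If $Z'\not\subseteq Z$ then $Z'\setminus Z$ contains a point of polynomial size.
\end{enumerate}
For (a), use linear programming and project the affine hull of the lifted polyhedron. For (b) and (c), recall that the sizes of the individual generators and of the individual inequalities needed to describe a polyhedron are polynomially related \cite[Theorem 10.2]{Schrijver}. Projecting generators gives (b). It also shows that $Z$ is described by inequalities each of polynomial size. In (c), one of them is violated on $Z'$. This gives a solvable linear system of polynomial size with one strict inequality, which has a solution of polynomial size.

Upper bounds on the dimension of a succinctly described polyhedron are known to have short certificates, see \cite{Greco}. The next result says that the same holds for the index.

\begin{prop}\label{prop:np}
The problem to decide whether $\ind_C(\bar x)\leq k$, for a given instance of \textsc{Min} and a given integer $k$, belongs to $\NP$.
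\end{prop}
\begin{proof}
A certificate is a set $Y\subseteq F_C(\bar x)$ with $|Y|\leq2n$ and $2\dim X_C(Y)\leq k+1$. In case of equality in the last inequality, it also contains a point of $v_C(Y)\setminus F_C(\bar x)$. We obtain P-representations of $X_C(Y)$ and $v_C(Y)$ from at most $2n+1$ copies of the input system with a common variable $x$. So the certificate can be checked in polynomial time, by (a). It proves $\rho_C(X_C(Y))\leq k$ and thus $\ind_C(\bar x)\leq k$, by Proposition \ref{prop:upper}. Conversely, if $\ind_C(\bar x)\leq k$, a certificate of polynomial size exists by Proposition \ref{prop:helly}, (b) and (c).
\end{proof}

For the lower bound we encode a formula by a polygon which touches a parabola exactly at the satisfying assignments. Forcing integrality by a single square goes back to \cite{PardalosVavasis,Matsui}. Describing a polygon with exponentially many vertices by repeated folding goes back to \cite{BenTalNemirovski}; for the parabola see \cite{Yarotsky}. A related encoding of formulas by a single parameter is used for bilevel programs in \cite{SugishitaCarvalho}.

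Let $k\geq1$, $N:=2^{k+1}$ and $C:=\R^2_+$. Consider the linear system
\begin{equation}\label{eq:fold}
\begin{gathered}
 r_0=1,\qquad u_j^++u_j^-=r_{j-1},\quad r_j=2^j+u_j^+-u_j^-,\quad u_j^\pm\geq0\qquad(j\in[k]),\\
 y_1=-r_k,\qquad y_2=1+\sum_{j=1}^k\bigl(2^{j+1}r_j-4^j\bigr).
\end{gathered}
\end{equation}
By induction, $1\leq r_j\leq2^{j+1}-1$. So the solution set is bounded. Summing the identities $(r_j-2^j)^2=r_{j-1}^2-4u_j^+u_j^-$, we get
\begin{equation}\label{eq:parab}
 y_2=y_1^2+4\sum_{j=1}^ku_j^+u_j^-.
\end{equation}
An assignment $\alpha\in\{0,1\}^k$ determines a solution of \eqref{eq:fold} by the rule that $u_j^-=0$ if $\alpha_j=1$ and $u_j^+=0$ if $\alpha_j=0$. Then $r_j=2^j\pm r_{j-1}$. Let $t(\alpha)$ be the resulting value of $r_k$. By induction on $k$, the map $t$ is a bijection onto the odd integers in $[1,N-1]$. We define the affine functions
$$\ell_\alpha(y):=2t(\alpha)y_1+y_2+t(\alpha)^2=(y_2-y_1^2)+(y_1+t(\alpha))^2.$$
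Their coefficients are positive. So adding $C$ to a set does not change the minimum of $\ell_\alpha$ over it.

Let $\varphi$ be a CNF formula in $k$ variables, whose clauses we regard as sets of literals. Associate $u_j^+$ with the $j$-th variable and $u_j^-$ with its negation. For each clause, add to \eqref{eq:fold} the requirement that the unknowns associated with its literals have sum at least $1$. Let $R(\varphi)\subseteq\R^2$ be the projection of the resulting polytope onto $y$. Let $R$ be the projection obtained without any clauses, and set
$$R_0:=\conv\Bigl(\bigl(R+\{(0,1)^T\}\bigr)\cup\bigl\{(0,0)^T,(-N,N^2)^T\bigr\}\Bigr).$$

\begin{prop}\label{prop:gadget}
For all assignments $\alpha$ and all CNF formulas $\varphi$ the following holds:
\begin{enumerate}[(i)]
\item $\ell_\alpha\geq0$ on $R(\varphi)$, and $\ell_\alpha$ has a zero in $R(\varphi)$ if and only if $\alpha$ satisfies $\varphi$.
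\item $\ell_\alpha\geq1$ on $R_0$.
\item If $\varphi$ is not satisfiable then $R(\varphi)\subseteq R_0+C$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) By \eqref{eq:parab}, solutions of \eqref{eq:fold} satisfy $\ell_\alpha(y)=4\sum_ju_j^+u_j^-+(r_k-t(\alpha))^2\geq0$. Since $t$ is injective, this expression vanishes exactly at the solution determined by $\alpha$. In that solution the unknowns of true literals are at least $1$ and those of false literals are $0$. So it fulfills the clause inequalities if and only if $\alpha$ satisfies $\varphi$.

(ii) We have $\ell_\alpha\geq0$ on $R$ and hence $\ell_\alpha\geq1$ on $R+\{(0,1)^T\}$. At the two additional points, $\ell_\alpha$ takes the values $t(\alpha)^2\geq1$ and $(N-t(\alpha))^2\geq1$.

(iii) Let $y\in R(\varphi)$ with a corresponding solution. Set $\alpha_j:=1$ if $u_j^+\geq u_j^-$ and $\alpha_j:=0$ otherwise. Some clause is violated by $\alpha$, and its inequality implies $\sum_j\min\{u_j^+,u_j^-\}\geq1$. Moreover, $\max\{u_j^+,u_j^-\}\geq r_{j-1}/2\geq1/2$. By \eqref{eq:parab} we obtain $y_2\geq y_1^2+2$.

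Choose an odd integer $\tau\in[1,N-3]$ with $\tau\leq-y_1\leq\tau+2$. The set $R$ contains the chord between $(-\tau,\tau^2)^T$ and $(-\tau-2,(\tau+2)^2)^T$. This chord lies at most $1$ above the parabola. So $R_0$ contains a point $(y_1,s)^T$ with $s\leq y_1^2+2\leq y_2$.
\end{proof}

\begin{thm}\label{thm:main}
\textsc{Min} is $\Theta_2^p$-complete. For every fixed $n\geq1$, the complement of $\textsc{Min}_n$ is $\BH_{2n}$-complete. Hardness holds in both cases even if $q=2$, $C=\R^2_+$ and $\gr F$ is bounded.
\end{thm}
\begin{proof}
Let $L_k$ be the set of instances with $\ind_C(\bar x)\leq k$. The point $\bar x$ fails to be a minimizer if and only if the instance belongs to $\bigcup_{i=1}^n(L_{2i-1}\setminus L_{2i-2})$. By Proposition \ref{prop:np}, this can be decided by $2n$ parallel $\NP$ queries, and for fixed $n$ it defines a language in $\BH_{2n}$.

For hardness we reduce \eqref{eq:sat} to the complement of \textsc{Min}, keeping $n$ unchanged. We may assume that all formulas are in the same $k$ variables and that no assignment satisfies two of them. To achieve this, introduce one new variable per formula. Then add unit clauses to each formula which make its own new variable true and the other new variables false. Define the polygons
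\begin{align*}
 Q_0&:=\conv\Bigl(R_0\cup\bigcup_{l\in[n]}R(\psi_l)\Bigr),\\
 Q_i&:=\conv\Bigl(R_0\cup R(\varphi_i)\cup\bigcup_{l\in[n]\setminus\{i\}}R(\psi_l)\Bigr),\qquad i\in[n].
\end{align*}
With the abbreviation $x_0:=1-\sum_{i=1}^nx_i$, let
\begin{equation}\label{eq:mix}
 F(x):=\begin{cases}x_0Q_0+x_1Q_1+\dots+x_nQ_n&\text{if }x_0,\dots,x_n\geq0,\\ \emptyset&\text{otherwise.}\end{cases}
\end{equation}

A P-representation is obtained in polynomial time by the homogenization of \cite{Balas}. Each $Q_i$ is the convex hull of at most $n+3$ nonempty polytopes $Z_{il}$, each given by a linear system with bounded solution set. (Empty ones are detected by linear programming and dropped.) Multiplying the constant terms of such a system by a variable $\lambda_{il}\geq0$ gives a linear description of the condition $y^{il}\in\lambda_{il}Z_{il}$. It remains to impose $\sum_l\lambda_{il}=x_i$ for $i=0,\dots,n$ and $y=\sum_{i,l}y^{il}$. So $\gr F$ is a polytope. Replacing the last equation by $y\geq\sum_{i,l}y^{il}$, we get $\gr F_C$.

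We claim that the answer to \eqref{eq:sat} is yes if and only if $0$ is not a $C$-minimizer of $F$.

``$\Rightarrow$'': Let $\alpha$ satisfy $\varphi_i$ and let $\psi_i$ be unsatisfiable. Proposition \ref{prop:gadget} (iii) gives $Q_0\subseteq Q_i+C$. The assignment $\alpha$ satisfies none of the $\psi_l$. By (i) and (ii), $\ell_\alpha$ is positive on $Q_0+C$ and has a zero in $Q_i$. Hence $F_C(e^i)\supsetneq F_C(0)$.

``$\Leftarrow$'': Let $F_C(x)\supsetneq F_C(0)$ and $I:=\{i\in[n]\mid x_i>0\}$. If $\varphi_i$ is unsatisfiable then $Q_i\subseteq Q_0+C$, by (iii). This cannot hold for all $i\in I$, since otherwise $F_C(x)\subseteq F_C(0)$. So $\varphi_i$ is satisfiable for some $i\in I$. Assume that some $\alpha$ satisfies $\psi_i$. By (i) and (ii), $\ell_\alpha$ has a zero in $Q_0$, is positive on $Q_i$ and is nonnegative on every $Q_l$. Therefore
$$\min_{y\in F_C(x)}\ell_\alpha(y)=\sum_{l=0}^nx_l\min_{y\in Q_l}\ell_\alpha(y)>0,$$
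which contradicts $Q_0\subseteq F_C(x)$. Thus $\psi_i$ is unsatisfiable.
\end{proof}

Since $\BH_2\supseteq\NP\cup\coNP$, already $\textsc{Min}_1$ is both $\NP$-hard and $\coNP$-hard. Unless $\NP=\coNP$, minimality can therefore be expressed neither by the feasibility nor by the infeasibility of a mixed-integer linear program constructed in polynomial time. Unless the polynomial hierarchy collapses, $\textsc{Min}_{n+1}$ does not reduce to $\textsc{Min}_n$ for any $n$.

The result carries over from minimizers to solutions.

\begin{cor}
It is $\Theta_2^p$-complete to decide, for a P-representation of $\gr F_C$ and a finite nonempty set $\bar S\subseteq\dom F$, whether $(\bar S,\emptyset)$ is a solution to \eqref{eq:p}. Hardness holds for $q=2$, $C=\R^2_+$, $|\bar S|=3$ and bounded $\gr F$.
\end{cor}
\begin{proof}
The nonempty values of $F_C$ have a common recession cone. So homogenization gives a P-representation of $\conv\bigcup_{x\in\bar S}F_C(x)$. By (c), one $\NP$ query decides whether this set contains $\PP$. It can be asked in parallel with the queries that test the minimality of the elements of $\bar S$.

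For hardness, extend \eqref{eq:mix} to $n+2$ variables by $Q_{n+1}:=\{(1-N,0)^T\}$ and $Q_{n+2}:=\{(-N,1)^T\}$. On each of $Q_0,\dots,Q_n$ the minimum of $y_1$ is $-N$, the minimum of $y_2$ is $0$, and $y_1+y_2\geq y_1+y_1^2>1-N$. It follows that $\PP=C+\conv(Q_{n+1}\cup Q_{n+2})$. For $x\in\dom F$ we obtain
$$\min_{F_C(x)}y_1=-N+x_{n+1},\qquad\min_{F_C(x)}y_2=x_{n+2},\qquad\min_{F_C(x)}(y_1+y_2)\geq1-N,$$
where the last inequality is strict unless $x_{n+1}+x_{n+2}=1$. For $i\in\{n+1,n+2\}$, the inclusion $F_C(x)\supseteq F_C(e^i)$ thus forces $x=e^i$, so $e^i$ is a minimizer. Likewise, $F_C(x)\supseteq F_C(0)$ forces $x_{n+1}=x_{n+2}=0$. Hence $(\{0,e^{n+1},e^{n+2}\},\emptyset)$ is a solution if and only if $0$ is a $C$-minimizer of the original mapping \eqref{eq:mix}.
\end{proof}

Finally, we apply Theorem \ref{thm:main} to two-stage robust linear programs with one uncertain parameter in the right-hand side. For rational data and a compact interval $U$ with rational endpoints, let
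$$g(x,\zeta):=\inf_z\{a^Tx+d^Tz\mid M_xx+M_zz\geq c+\zeta c'\},\qquad\zeta\in U,$$
and assume that $\min_x\max_{\zeta\in U}g(x,\zeta)$ is finite. A first-stage decision $\bar x$ is \emph{Pareto adaptive robustly optimal} if it attains this minimum and no $x$ satisfies $g(x,\cdot)\leq g(\bar x,\cdot)$ on $U$ with strict inequality somewhere. This is \cite[Definition 7 (i)]{Bertsimas} with optimal second-stage decisions inserted.

\begin{cor}
For this class of problems it is $\Theta_2^p$-complete to decide whether a given first-stage decision is Pareto adaptive robustly optimal.
\end{cor}
\begin{proof}
Since $g(x,\cdot)$ is convex, the worst case is attained at an endpoint of $U$. So worst-case optimality can be checked by linear programming. The remaining condition says that $\bar x$ is a $\{0\}$-minimizer of the P-represented mapping $x\mapsto\{(\zeta,s)\in U\times\R\mid s\geq g(x,\zeta)\}$. Hence the problem belongs to $\Theta_2^p$.

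For hardness take $F$ from \eqref{eq:mix}, $U:=[0,N]$ and
$$g(x,\zeta):=\inf\{s\mid(-\zeta,s)^T\in F_C(x)\},$$
which has the required form. Let $x\in\dom F$. Then $\R^2_+\subseteq F_C(x)\subseteq[-N,\infty)\times\R_+$, and $(-N,N^2)^T$ is the unique point of $F(x)$ with first coordinate $-N$. Thus $\max_{\zeta\in U}g(x,\zeta)=N^2$, so every $x\in\dom F$ is worst-case optimal. Moreover, for $x,x'\in\dom F$, we have $g(x,\cdot)\leq g(x',\cdot)$ on $U$ if and only if $F_C(x)\supseteq F_C(x')$. Hence $0$ is Pareto adaptive robustly optimal if and only if it is a $C$-minimizer of $F$.
\end{proof}

\end{document}
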